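# A STAIRCASE LAW FOR OPTIMAL ROUNDING OF TWO-LAYER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive rounding chooses one of two adjacent grid points for every weight. We determine how small these choices can make the true population loss of a random two-layer network, in high dimension $d$ and at a fixed grid step $h$. For width $m=d^{\kappa}$ with $k-1<\kappa<k$, the optimum has order $\sum_{\ell>k}\sigma_\ell^2\min\{1,\ell h^2\}$. The constants are absolute, and $\sigma_\ell$ are the Hermite coefficients of an arbitrary Lipschitz activation. As $h\to0$ the leading term is exactly $\frac{h^2}{12}\sum_{\ell>k}\ell\sigma_\ell^2$. An explicit polynomial-time rule attains both bounds by correlating the bits inside a vanishing fraction of the neurons. At high rate, no compression scheme with any decoder saves more than $0.255$ bit per weight over this rule. The Hessian proxy cannot reproduce the cancellation. On dithered grids its exact minimizer has ReLU loss $\Omega(h^3)$ at every width, while the optimum is $O(k^{-3/2})$.

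## 1 INTRODUCTION

Adaptive rounding moves each weight to the grid point just below or just above it, with the aim of preserving the network function. The function is nonlinear in these bits, so most guarantees concern a linearization or a finite calibration sample. We ask for the optimal value of the true population problem, and for the methods that can reach it.

Anonymous (2026) showed that the nonlinearity matters. For one family of ReLU teachers in dimension three, correlating two bits of a neuron lowers the loss from $h^4\log(1/h)$ to $h^4$. That paper leaves open the high-dimensional problem and teachers outside its planar geometry. It also leaves open whether minimizing a fixed-gate proxy actually selects a poor assignment.

We solve the high-dimensional problem for random teachers, with the precision held fixed. Once the $md$ bits outnumber the polynomials of degree $k$ by a power of $d$, they can cancel the whole nonlinear error up to that degree. Above that degree they cannot improve the order of neuron-by-neuron rounding. Every fixed grid therefore permits arbitrarily small loss at a sufficiently large polynomial width.

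Two natural approaches miss this cancellation. Couplings that keep each neuron's product rounding law retain a floor independent of the width. On dithered grids, so does exact minimization of the Hessian proxy. Their loss can exceed the optimum by an arbitrarily large factor at the same precision.

**Related work.** AdaRound, GPTQ and YAQA optimize reconstruction or Hessian objectives (Nagel et al., 2020; Frantar et al., 2023; Tseng et al., 2026). Path-following quantizers have upper bounds on calibration data, including for Gaussian networks (Lybrand and Saab, 2021; Zhang and Saab, 2023). The closest population guarantee is DiscQuant's (Chee et al., 2025). It bounds the linearized error of a partial rounding under spectral decay. Gao et al. (2019) study rate–distortion limits for model compression, with tight bounds for linear models. Approximation results such as Güntürk and Li (2023) and Soltanalian (2026) change the architecture. We know of no earlier matching bounds for the true population optimum in high dimension.

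Ghorbani et al. (2021) proved a staircase with the same thresholds for approximation by tangent features. Here the moves are discrete and of constant size, and Theorem 3 shows that the tangent model is insufficient. Correlating bits within a neuron and cancelling moments across output signs are ideas from Anonymous (2026). Matching weight norms appears in Banner et al. (2019), and our random amplitude is a form of Richardson extrapolation. The factor $\pi e/6$ is the classical loss of scalar quantization (Gish and Pierce, 1968).

## 2 COMPARISON CLASSES AND THE STAIRCASE

Let $X\sim N(0,I_d)$. Write $\|\cdot\|$ for the $L^2$ norm in $X$ and $|\cdot|$ for the Euclidean norm. Fix a Lipschitz activation $\sigma$, and put

$$F(v)=\sigma(v^\top X/\sqrt d),\qquad f=\frac1{\sqrt m}\sum_{j=1}^m a_jF(w_j),\qquad L=\|\widehat f-f\|^2. \tag{1}$$

The $N=md$ entries of $W=(w_{ji})$ are independent standard Gaussians. The outputs $a_j$ are independent uniform signs and are kept unchanged. This normalization makes $\|f\|$ of order one.

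Fix $0<h\le1$. Weight $w_{ji}$ has the grid $h(\mathbb Z+U_{ji})$. For the *standard grid*, $U_{ji}=0$. For the *dithered grid*, the $U_{ji}$ are independent and uniform on $[0,1)$. Let $c_{ji}$ be the midpoint of the cell containing $w_{ji}$. A *legal assignment* has $\widehat w_{ji}=c_{ji}\pm h/2$, and $\widehat f$ is its network.

**Comparison classes.** We follow Anonymous (2026). The least legal loss is $L_*$. Stochastic rounding (SR) rounds a scalar without bias. The class $\mathcal S$ contains all laws on legal assignments with scalar SR marginals. Its subclass $\Pi(P)$ also makes the bits within each neuron independent. The least expected losses in these classes are $J_{\rm scalar}$ and $J_P$.

Unless stated otherwise, $h$ is fixed and

$$d\to\infty,\qquad \frac{\log m}{\log d}\to\kappa\in(k-1,k)\quad\text{for an integer }k\ge1. \tag{2}$$

Let $\mathrm{he}_\ell$ be the orthonormal Hermite polynomials and $Z\sim N(0,1)$. Set $\sigma_\ell(s)=\mathbb E\,\sigma(sZ)\mathrm{he}_\ell(Z)$, $\sigma_\ell=\sigma_\ell(1)$, and

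$$T_k(h)=\sum_{\ell>k}\sigma_\ell^2\min\{1,\ell h^2\},\qquad G_k=\sum_{\ell>k}\ell\sigma_\ell^2 .$$

**Theorem 1 (Staircase law).** *There is an absolute $c>0$ such that, for either grid, every Lipschitz $\sigma$ and every $h\le1$,*

$$c\,T_k(h)\le\liminf_{d\to\infty}\mathbb EL_*\le\limsup_{d\to\infty}\mathbb EL_*\le2\,T_k(h). \tag{3}$$

*As $h\to0$, both limits equal*

$$\frac{h^2}{12}\,\bigl(G_k+o(1)\bigr). \tag{4}$$

*An explicit randomized rule with $O(md^k)$ arithmetic operations attains both upper bounds. The lower bounds persist after any polynomial correction of degree at most $k$.*

**The repair rule.** A *base rule* rounds a weight up with probability $p(w,c)$. We require $p(-w,-c)=1-p(w,c)$ and $\mathbb E\beta>0$, where $\beta=p(1-p)$. Under this rule put

$$s^2=\mathbb E\widehat w^2,\qquad \rho=\mathbb Ew\widehat w,\qquad b_\ell(s)=\frac{\sigma_\ell(s)}{s^\ell},\qquad r_\ell=\ell\sqrt{\ell!}\;b_\ell(s)\Bigl(\frac h2\,\mathbb E\beta\Bigr)^{\ell}.$$

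Fix a set $\mathcal D\subseteq\{1,\dots,k\}$ of degrees with $b_\ell(s)\ne0$. Let $n=\lceil m/\log d\rceil$, $\gamma=(\kappa+1-k)/4$ and $\theta=d^{-\gamma}$, and fix an integer $K>4k/\gamma$. Choose a random amplitude $t\in[-1,1]$ with

$$\mathbb Et=\mu>0,\qquad \mathbb Et^r=0\quad\text{for odd }r\in[3,3K]. \tag{5}$$

To construct it, take $2K$ distinct nodes $t_i\in(0,1]$. Solve the Vandermonde system $\sum_i\alpha_it_i^r=\mathbf 1_{r=1}$ for odd $r<4K$. Put mass proportional to $|\alpha_i|$ at $\operatorname{sgn}(\alpha_i)t_i$.

Write $v^S=\prod_{i\in S}v_i$. The rule has three steps.

1. Round all weights of the neurons $j>n$ independently by the base rule. For each $S\subseteq[d]$ of size $\ell\in\mathcal D$, compute
$$Y_S=\sqrt{\frac{\ell!}{md^\ell}}\sum_{j>n}a_j\bigl(b_\ell(s)\widehat w_j^{\,S}-\sigma_\ell w_j^S\bigr),\qquad A_S=-\frac{\sqrt{md^\ell}}{n\mu r_\ell}\,Y_S. \tag{6}$$
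2. Independently in each *repair neuron* $j\le n$, draw $t$ and mark each coordinate as a *driver* or a *follower* by a fair coin. Round the drivers by the base rule. Put $\zeta_i=\mathbf 1\{i\text{ rounded up}\}-p_i$ for drivers and $\zeta_i=0$ for followers.
3. Round the followers independently, with upper probabilities
$$p_i+a_jt\beta_i\widetilde g_i,\qquad \widetilde g_i=g_i\mathbf 1\{|g_i|\le\theta\},\qquad g_i=\sum_{S\ni i}A_S\,\zeta^{S\setminus i}. \tag{7}$$

**Lemma 2 (Repair construction).** *The repair rule is legal, and*

$$\mathbb EL\to\sum_{\ell\notin\mathcal D}e_\ell,\qquad e_\ell=\sigma_\ell(s)^2+\sigma_\ell^2-2b_\ell(s)\sigma_\ell\rho^\ell .$$

*After best constant correction, the term $\ell=0$ is omitted.*

A base rule with $s=1$ has $e_\ell=2\sigma_\ell^2(1-\rho^\ell)$. This gives the upper bounds in Theorem 1.

## 3 WHY THE PROXY MISSES THE CANCELLATION

The polynomial $Y=\sum_SY_SX^S$ is the low-degree error of the first group, with all its nonlinear terms. The repair neurons correlate their bits so that their mean error is $-Y+o(1)$. Their own fluctuation has energy only $O(n/m)$.

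Each repair neuron has a tiny mean effect, so higher powers of the tilt in (7) could swamp the first. The output signs cancel the even powers, and (5) cancels the relevant odd ones. A neuron tilts about $d/2$ bits at once. This is why the threshold involves $md$ rather than $m$.

**First-order rules.** Put $\delta_j=a_j(\widehat w_j-w_j)$ and $o_j=a_j(c_j-w_j)$. Legality means $\delta_{ji}=o_{ji}\pm h/2$. The Hessian, or Gauss–Newton, proxy is

$$\Bigl\|\frac1{\sqrt{md}}\sum_j\sigma'(w_j^\top X/\sqrt d)\,\delta_j^\top X\Bigr\|^2. \tag{8}$$

For ReLU it is the fixed-gate proxy of Anonymous (2026). Call a rule *first-order* if it selects $\delta$ from $(W,o)$ and independent randomness. The exact minimizer of (8), with ties broken uniformly, is first-order. So are its damped and finite-sample versions, and sequential error feedback run on this quadratic form.

**Theorem 3 (Proxy barrier).** *Use the dithered grid and any sequence of widths. If $\sigma$ is not affine, every first-order rule has $\liminf_d\mathbb EL\ge c_\sigma h^4$, with $c_\sigma>0$. For ReLU it has $\liminf_d\mathbb EL\ge ch^3$.*

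Since $T_k(h)\to0$ as $k\to\infty$, exact proxy minimization has an unbounded approximation ratio at every fixed step. Complete product laws meet the same ReLU floor, while scalar unbiasedness avoids it.

**Corollary 4 (ReLU comparison).** *For $\sigma(x)=x_+$, the lower and upper limits of the expected losses have the orders in Table 1, with absolute constants.*

Table 1: ReLU losses in regime (2).

| Domain | Order of loss |
|---|---|
| Independent SR, or nearest rounding | $h^2$ |
| $\Pi(P)$, with or without constant correction | $h^3+h^2k^{-1/2}$ |
| First-order rules, dithered grid | at least $h^3+h^2k^{-1/2}$ |
| $\mathcal S$, with constant correction | $\min\{h^2k^{-1/2},\,k^{-3/2}\}$ |
| Legal set | $\min\{h^2k^{-1/2},\,k^{-3/2}\}$ |

## 4 HIGH DEGREES AND MATCHING LOWER BOUNDS

Above degree $k$, the network Jacobian is well conditioned on all but $o(N)$ directions. A volume argument then shows that $2^N$ candidates cannot track the teacher's position inside its cells. This gives (3).

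The constant in (4) needs more, because a chosen assignment can have a large nonlinear remainder. However, the set of all possible remainders has small metric entropy. It acts as a small family of grid shifts, and no such family lowers the mean squared distance $h^2/12$ to the grid.

The same degrees obstruct every form of compression. A *code of rate $R$* is a message $M$ with mutual information $I(a,W;M)\le RN$ bits, together with an arbitrary decoded function $\widehat f(M)$. Pruning, vector quantization and distillation into another architecture are included. Let $D(R)$ be the lower limit in $d$ of the least expected loss at rate $R$.

**Theorem 5 (Comparison with all codes).** *We have $\liminf_{R\to\infty}4^RD(R)\ge G_k$. The repair rule gives rate-$R$ codes with limiting loss at most $\bigl(\frac{\pi e}6G_k+o(1)\bigr)4^{-R}$.*

The gap is $\frac12\log_2(\pi e/6)<0.255$ bit per weight.

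**Fixed teachers.** Part of the staircase needs no randomness in the weights. For rows $z_1,\dots,z_m$ define

$$\iota(z)=\frac1m\sum_{j\ne j'}\Bigl(\frac{(z_j^\top z_{j'})^2}{d^2}+\frac1d\Bigr)^{k}.$$

**Theorem 6 (Deterministic weights).** *(i) For all $d,m,k\ge1$ and every ReLU teacher with $|a_j|\le1$ and $|w_j|\ge2h\sqrt d$, some law in $\Pi(P)$ satisfies*

$$\mathbb E\|\widehat f-\mathbb E\widehat f\|^2\le\frac{h^2}2\Bigl(G_k+\frac1m\binom{d+k-1}{k-1}+\frac{C_k}d\Bigr).$$

*(ii) Let $\sigma$ be Lipschitz, $\epsilon>0$ and $h\le h_0(\sigma,k,\epsilon)$. Take any sequence of teachers with $d\to\infty$, $a_j=\pm1$, $|w_j|=\sqrt d$ and $\iota(W)\to0$. On the dithered grid, $L_*\ge(G_k-\epsilon)h^2/12$ with probability tending to one.*

## 5 EXPLICIT VALUES AND SCOPE

As $h\to0$, nearest rounding has loss $(G_0+o(1))h^2/12$. The optimal fraction of its loss is therefore $G_k/G_0$. For ReLU, $\sum_\ell\ell\sigma_\ell^2x^{\ell-1}=\frac14+\frac{\arcsin x}{2\pi}$, which gives Table 2.

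Table 2: Optimal ReLU loss as a fraction of the nearest-rounding loss, for $h\to0$.

| Noninteger width exponent | Fraction |
|---|---|
| $0<\kappa<1$ | $1/2$ |
| $1<\kappa<3$ | $1/2-1/\pi\approx0.182$ |
| $3<\kappa<5$ | $1/2-7/(6\pi)\approx0.129$ |

**Scope and conclusions.** The results identify which part of the nonlinear rounding error can be removed, and they show that removing all of it requires information beyond the proxy. At an integer exponent $\kappa=k$, the proofs only place the optimum between steps $k$ and $k+1$. At fixed $h$ they give the order but not the exact constant. Theorem 3 uses dither and does not cover methods that re-evaluate the true loss. Theorem 6(i) bounds the variance only, and a fixed teacher's SR bias can dominate it. The repair rule has large constants, and we make no claim about practical widths. Deeper networks and non-Gaussian inputs are not treated.

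## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been independently reviewed or formally verified, and no experiments were run.

---

Appendix A1 proves Lemma 2 and the upper bounds of Theorem 1. Appendix A2 proves its lower bounds and Theorem 6(ii). Appendices A3 and A4 prove Theorems 5 and 3. Appendix A5 proves Theorem 6(i) and Corollary 4.

Throughout, $\mathsf P_\ell$ projects onto Hermite degree $\ell$, and $s_v=|v|/\sqrt d$. Put $H_\ell[v]=s_v^\ell\,\mathrm{he}_\ell(v^\top X/|v|)$. Under the standard isometry with symmetric tensors, $H_\ell[v]$ is $(v/\sqrt d)^{\otimes\ell}$. In particular it is a polynomial in $v$. For $v\neq0$ and $|S|=\ell$,

$$\mathsf P_\ell F(v)=b_\ell(s_v)H_\ell[v],\quad \langle H_\ell[v],H_\ell[v']\rangle=\Bigl(\frac{v^\top v'}d\Bigr)^{\ell},\quad \langle H_\ell[v],X^S\rangle=\frac{\sqrt{\ell!}\,v^S}{d^{\ell/2}}. \tag{9}$$

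Each $b_\ell$ is smooth on $(0,\infty)$, as one sees by substituting $x=sZ$ in its defining integral.

## A1 THE REPAIR RULE: COMPLETE CANCELLATION PROOF

Constants here may depend on $\sigma,h,\kappa$ and the base rule. *Negligible* means $O(d^{-A})$ for every $A$. The proof uses only three properties of $\widetilde g_i$:

- It is bounded by $2\theta$.
- It does not involve the neuron's sign, its amplitude, or other repair neurons.
- The moment $\mathbb E|g_i-\widetilde g_i|^4$ is negligible.

Since $\beta\le\min\{p,1-p\}$, the first property makes (7) a probability for large $d$.

### A1.1 The first group

Let $E=m^{-1/2}\sum_{j>n}a_j[F(\widehat w_j)-F(w_j)]$. By (6) and (9), $E-Y=m^{-1/2}\sum_{j>n}a_j\xi_j$. Here $\xi_j$ is $F(\widehat w_j)-F(w_j)$ minus the multilinear part of

$$\sum_{\ell\in\mathcal D}\bigl(b_\ell(s)H_\ell[\widehat w_j]-\sigma_\ell H_\ell[w_j]\bigr).$$

The signs are independent of the $\xi_j$, so $\mathbb E\|E-Y\|^2=(1-n/m)\,\mathbb E\|\xi_m\|^2$.

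For one neuron, $(s_{\widehat w},s_w,\widehat w^\top w/d)\to(s,1,\rho)$ in probability. The squared norm of $F(\widehat w)-F(w)$ is continuous in these three quantities. It therefore tends to $\sum_\ell e_\ell$, with degree $\ell$ contributing $e_\ell$.

The nonmultilinear part of $H_\ell[v]$ has squared norm at most $\binom\ell2s_v^{2\ell-4}d^{-2}\sum_iv_i^4$. This tends to zero for $v=w$ and $v=\widehat w$. The bound $\|\xi_m\|\le C(1+s_{w_m})^k$ gives uniform integrability. Hence

$$\mathbb E\|E-Y\|^2\to\sum_{\ell\notin\mathcal D}e_\ell. \tag{10}$$

The same argument applies after removing degree zero.

### A1.2 The tilts are small

Write $\|\cdot\|_{(q)}$ for the $q$th moment norm, with $q\ge2$. Bonami's inequality states that a multilinear polynomial of degree at most $k$ in independent signs has $\|g\|_{(q)}\le(q-1)^{k/2}\|g\|_{(2)}$ (O'Donnell, 2014, Chapter 9).

Apply its linear case to the signs in (6). This gives $\|Y_S\|_{(q)}\le C_qd^{-|S|/2}$. Thus $\mathbb E\|Y\|^2\le C$ and $\|A_S\|_{(q)}\le C_q\sqrt m/n$.

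Given the first group, the $\zeta_i$ are independent, centered and bounded by one. The function $|g_i|^q$ is convex in each of them separately. Replacing them by independent signs can therefore only increase its mean. Bonami's and Minkowski's inequalities give

$$\|g_i\|_{(q)}\le C_q\Bigl(\sum_{S\ni i}\|A_S\|_{(q)}^2\Bigr)^{1/2}\le C_q\frac{\sqrt{md^{k-1}}}n=d^{-2\gamma+o(1)}.$$

For every $q\ge4$ we have $\mathbb E|g_i-\widetilde g_i|^4\le\theta^{4-q}\,\mathbb E|g_i|^q$. This moment is therefore negligible.

### A1.3 A polynomial surrogate

Let $\mathbb E'$ denote expectation given the first group and its rounding. Under $\mathbb E'$, the repair neurons are independent and identically distributed. Write $(a,w,\widehat w)$ for one of them.

Let $q_\ell$ be the degree-$K$ Taylor polynomial of $x\mapsto b_\ell(\sqrt x)$ at $s^2$. Then

$$F_K(v)=\sum_{\ell\le K}q_\ell(s_v^2)H_\ell[v]$$

has degree at most $3K$ in $v$. We claim that, uniformly in the first group,

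$$\bigl\|\mathbb E'a[F(\widehat w)-F_K(\widehat w)]\bigr\|\le C\theta^{K/4}=o(1/m). \tag{11}$$

Couple $\widehat w$ with an untilted vector $v$, whose coordinates are independent base roundings. Conditionally on all other variables, the follower bits disagree independently with probability at most $\theta/2$. Thus $|\widehat w-v|\le\sqrt{\theta d}$ outside an event of probability $e^{-c\theta d}$.

Take a conditionally independent copy $(a',\widehat w',v')$. Apply Bernstein's inequality to $|v|^2$, $|v'|^2$ and $v^\top v'$. Outside an event of probability $Ce^{-c\theta d}$,

$$|s_{\widehat w}^2-s^2|+|s_{\widehat w'}^2-s^2|+|\cos(\widehat w,\widehat w')|\le C\sqrt\theta .$$

Exceptional events contribute negligibly, because $\|F(\widehat w)\|+\|F_K(\widehat w)\|\le C(1+s_w)^{3K}$. Taylor's theorem bounds the part of (11) in degrees at most $K$ by $C\theta^{K/2}$. For the remaining degrees, (9) gives

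$$\|\mathbb E'a\,\mathsf P_{>K}F(\widehat w)\|^2\le\mathbb E'\,\|F(\widehat w)\|\,\|F(\widehat w')\|\,|\cos(\widehat w,\widehat w')|^K\le C\theta^{K/2}.$$

This proves (11).

### A1.4 The response is exactly linear

Condition on everything except the follower bits. Each monomial of $F_K$ involves at most $3K$ coordinates. The conditional mean of $F_K(\widehat w)$ is therefore $\sum_{r\le3K}(at)^rV_r$, with coefficients independent of $(a,t)$. Sign symmetry and (5) give $\mathbb E\,a(at)^r=\mu\mathbf 1_{r=1}$. Consequently

$$\mathbb E'aF_K(\widehat w)=\mu\,\mathbb E'\sum_{i\text{ follower}}\beta_i\widetilde g_i\bigl[F_K(v^{i,+})-F_K(v^{i,-})\bigr], \tag{12}$$

where $v^{i,\pm}$ is the untilted vector with coordinate $i$ set to $c_i\pm h/2$. By Section A1.2 and Hölder's inequality, replacing $\widetilde g_i$ by $g_i$ has negligible mean square effect.

Let $\nu_0$ be the law of one base-rounded weight, and define the signed measure $\nu_1$ by

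$$\int\phi\,d\nu_1=\tfrac12\,\mathbb E\,\beta\,[\phi(c+h/2)-\phi(c-h/2)].$$

The measure $\nu_0$ is even and $\nu_1$ is odd. Both have all moments, and $\int x\,d\nu_1=\frac h2\mathbb E\beta$.

Expand $g_i$ in (12). The follower $i$ contributes the measure $\nu_1$. Each $i'\in S\setminus i$ contributes it too, since $\mathbb E\,\zeta_{i'}\phi(v_{i'})=\int\phi\,d\nu_1$. Up to the negligible error, (12) therefore equals

$$\mu\sum_SA_S\Phi_S,\qquad \Phi_S=|S|\int F_K\,d\bigl(\nu_1^{\otimes S}\otimes\nu_0^{\otimes S^c}\bigr).$$

The function $\Phi_S$ is odd in $X_i$ for $i\in S$ and even in all other coordinates. Let $\ell=|S|$. Then $\Phi_S$ has no component below degree $\ell$, and its degree-$\ell$ component is a multiple of $X^S$. By (9) and $q_\ell(s_v^2)\to b_\ell(s)$, this multiple is $(r_\ell+o(1))d^{-\ell/2}$.

For $\ell<r\le K$, the quantity $\ell^{-2}\|\mathsf P_r\Phi_S\|^2$ is the double integral of $q_r(s_v^2)q_r(s_{v'}^2)(v^\top v'/d)^r$. Put $x_i=v_iv_i'/d$ and $x_0=\sum_{i\notin S}x_i$. Only the terms of $(x_0+\sum_{i\in S}x_i)^r$ that are odd in every $x_i$, $i\in S$, survive. Their sum is bounded by

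$$C\prod_{i\in S}|x_i|\,\Bigl(|x_0|+\sum_{i\in S}|x_i|\Bigr)^{r-\ell}.$$

Every moment norm of $x_0$ is $O(d^{-1/2})$, so the integral is $O(d^{-\ell-1/2})$. Hence

$$\|\Phi_S-r_\ell d^{-\ell/2}X^S\|=o(d^{-\ell/2}),$$

uniformly in $S$ by permutation symmetry. For distinct $S$, these differences have distinct parities and are orthogonal. The choice of $A_S$ in (6) now gives

$$\Bigl\|\frac{n\mu}{\sqrt m}\sum_SA_S\Phi_S+Y\Bigr\|=o(1)\,\|Y\|.$$

Also $\mathbb E'aF(w)=0$. Together with (11), this shows that the repair group's conditional mean error is $-Y+o(1)$ in mean square. Its conditional variance is at most $(n/m)\operatorname{Lip}(\sigma)^2h^2\to0$. Equation (10) completes the proof of Lemma 2. □

### A1.5 A norm-preserving base rule

Inward and outward rounding select the endpoint of smaller and larger absolute value. Their second moments lie strictly on opposite sides of one. On the standard grid this follows pointwise. On the dithered grid the moments are $1+h^2/3\mp h\,\mathbb E|c|$, and $\mathbb E|c|\ge\sqrt{2/\pi}$. A proper mixture is therefore a base rule with $s=1$.

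For any such rule, $\Delta=\mathbb E(\widehat w-w)^2=2(1-\rho)\le h^2$. Take $\mathcal D=\{1\le\ell\le k:\sigma_\ell\ne0\}$. Lemma 2 gives

$$\mathbb EL\to2\sum_{\ell>k}\sigma_\ell^2(1-\rho^\ell)\le\sum_{\ell>k}\sigma_\ell^2\min\{2,\ell\Delta\}. \tag{13}$$

This is at most $2T_k(h)$.

As $h\to0$, the position of a weight in its cell becomes uniform and independent of the weight. Nearest rounding then has second moment $1+o(h)$ and distortion $h^2/12+o(h^2)$. Inward and outward rounding have second moments $1\mp h\sqrt{2/\pi}+o(h)$. Mixing them into nearest rounding with suitable positive weights $o(1)$ gives $s=1$ and $\Delta=h^2/12+o(h^2)$. Now (13) yields the upper bound in (4).

Evaluating (6) and (7) takes $O(md^k)$ operations. □

## A2 LOWER BOUNDS FOR EVERY LEGAL ASSIGNMENT

### A2.1 The high-degree Jacobian

Fix a finite set $\mathcal I$ of degrees above $k$. Put $\psi(v)=\sum_{\ell\in\mathcal I}\sigma_\ell H_\ell[v]$ and $\Gamma(x)=\sum_{\ell\in\mathcal I}\sigma_\ell^2x^\ell$. For *anchors* $z_1,\dots,z_m\in\mathbb R^d$ and $u\in\mathbb R^N$, define

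$$\Psi=\frac1{\sqrt m}\sum_ja_j\psi(z_j),\qquad Ju=\frac1{\sqrt m}\sum_ja_j\,D\psi(z_j)u_j .$$

**Lemma 7.** *Suppose $x\le s_{z_j}^2\le4$ for all $j$, where $x\ge0$. Let $\epsilon>0$ and $\lambda=\Gamma'(x)-\epsilon$. There is an orthogonal projection $\Lambda$ on $\mathbb R^N$, of corank at most $C_\Gamma\,\iota(z)N/\epsilon^2$, with the following property. For every function $g$ there is $u_g\in\mathbb R^N$ such that*

$$\|Ju-g\|^2\ge\lambda\,|\Lambda(u-u_g)|^2/N\qquad\text{for all }u. \tag{14}$$

*Proof.* Put $q=z_j^\top z_{j'}/d$. Differentiating (9) shows that block $(j,j')$ of $NJ^*J$ is

$$a_ja_{j'}\bigl[\Gamma'(q)I_d+\Gamma''(q)\,z_{j'}z_j^\top/d\bigr].$$

Each diagonal block dominates $\Gamma'(x)I_d$. Each other block has squared Frobenius norm at most $C_\Gamma(dq^{2k}+q^{2k-2})$. These bounds sum to at most $C_\Gamma\iota(z)N$.

The off-diagonal part therefore has at most $C_\Gamma\iota(z)N/\epsilon^2$ eigenvalues below $-\epsilon$. By Weyl's inequality, $NJ^*J$ has at most this many eigenvalues below $\lambda$. Let $\Lambda$ project onto its other eigenvectors. Choose $u_g$ so that $Ju_g$ is the projection of $g$ onto the range of $J$. □

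If the anchor entries are independent copies of a centered sub-Gaussian variable, then $\mathbb E\,\iota(z)=O(m/d^k)\to0$. The $s_{z_j}^2$ also concentrate uniformly in $j$. With probability tending to one, Lemma 7 then applies with corank $o(N)$.

Suppose in addition that $z_{ji}$ is the conditional mean of $w_{ji}$ given an observation of that weight. Put $u=W-z$ and $\tau^2=\mathbb Eu_{ji}^2$. Then

$$\mathbb E\|\mathsf P_{\mathcal I}f-\Psi-Ju\|^2\to\sum_{\ell\in\mathcal I}\sigma_\ell^2\Pr\{\operatorname{Bin}(\ell,\tau^2)\ge2\}\le\frac{\tau^4}2\sum_{\ell\in\mathcal I}\ell^2\sigma_\ell^2. \tag{15}$$

Indeed, the signs reduce the left side to one neuron. There $s_w\to1$, $s_z^2\to1-\tau^2$, $s_u^2\to\tau^2$ and $z^\top u/d\to0$. The binomial expansion of $(z+u)^{\otimes\ell}$ is thus asymptotically orthogonal, and its first two terms have been subtracted.

### A2.2 The order at every step

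Fix $\ell>k$ with $\sigma_\ell\ne0$, and take $\mathcal I=\{\ell\}$. Let $\alpha\le1/2$ be a small absolute constant, chosen below. Split every cell into equal subcells of length $\eta$, where

$$\tfrac14\min\{\ell h^2,\alpha^2/4\}\le\ell\eta^2\le\alpha^2/4 .$$

Condition on the signs, cells and subcells, and use the conditional means as anchors. This conditioning fixes all $2^N$ legal networks.

On a subcell, the Gaussian density varies by a factor at most $e^{\eta(|w|+\eta)}$. With probability tending to one, the conditional density of $W$ is therefore at most $e^{2\eta N}\eta^{-N}$. Lemma 7 with $x=1-2\eta^2$ also gives (14), with $\lambda=\ell\sigma_\ell^2/2$ and rank $r\ge N/2$.

Fix $g$. If $\|Ju-g\|^2\le\lambda\alpha^2\eta^2$, then $\Lambda u$ lies in a fixed $r$-dimensional ball of radius $\alpha\eta\sqrt N$. The remaining component of $u$ has norm at most $\eta\sqrt N$. A ball of radius $\sqrt N$ in any dimension up to $N$ has volume at most $(2\pi e)^{N/2}$. The conditional probability of this event is thus at most $(2\pi e^3\sqrt\alpha)^N$. Choose $\alpha$ to make this at most $4^{-N}$.

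A union bound shows that, with probability tending to one, every legal network satisfies

$$\|\Psi+Ju-\mathsf P_\ell\widehat f\|^2\ge\lambda\alpha^2\eta^2 .$$

Use $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$ and (15) with $\tau\le\eta$. This gives

$$\liminf_d\,\mathbb E\min_{\rm legal}\|\mathsf P_\ell(\widehat f-f)\|^2\ge\sigma_\ell^2\Bigl(\frac{\alpha^2\ell\eta^2}4-\frac{\ell^2\eta^4}2\Bigr)\ge c\,\sigma_\ell^2\min\{1,\ell h^2\}.$$

A minimum of a sum is at least the sum of the minima. Summing over $\ell>k$ and applying Fatou's lemma proves the lower bound in (3). □

### A2.3 The constant $1/12$

We prove (4) and Theorem 6(ii) together. For the random teacher, condition on the signs and cells, and use the midpoints as anchors. For a fixed teacher on the dithered grid, use $z=W$. In both cases the following hold with probability tending to one:

- The anchors satisfy $|s_{z_j}-1|\le h$ and $\iota(z)=o(1)$.
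- The row $w_j$ and its legal roundings lie in the box $B_j=z_j+[-h,h]^d$.
- The residues of the weights modulo their grids have conditional density at most $e^{2hN}$ relative to the uniform law.

Fix $\mathcal I$ and a small $\epsilon>0$. Constants below depend only on $\sigma$ and $\mathcal I$.

**The remainders have small entropy.** We use two facts about Gaussian width (Vershynin, 2018, Chapter 7). A $C$-Lipschitz map multiplies width by at most $C$ (Sudakov–Fernique). A set of width $\omega$ has a $\delta$-net of logarithmic size at most $C\omega^2/\delta^2$ (Sudakov).

For $v\in B_j$ write

$$\mathsf P_{\mathcal I}F(v)-\psi(z_j)-D\psi(z_j)(v-z_j)=\sum_{\ell\in\mathcal I}(b_\ell(s_v)-\sigma_\ell)H_\ell[z_j]+\chi_j(v), \tag{16}$$

where

$$\chi_j(v)=\sum_{\ell\in\mathcal I}(b_\ell(s_v)-\sigma_\ell)(H_\ell[v]-H_\ell[z_j])+\psi(v)-\psi(z_j)-D\psi(z_j)(v-z_j).$$

On $B_j$ we have $|s_v-1|\le2h$ and $|v-z_j|\le h\sqrt d$. The sum on the right of (16) therefore ranges over a set of width at most $Ch$. Differentiating $\chi_j$ shows that it is $Ch/\sqrt d$-Lipschitz on $B_j$. Since $B_j$ has width at most $hd$, its image has width at most $Ch^2\sqrt d$.

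Width is additive under sums of sets. Hence, for large $d$, every legal displacement $\delta=\widehat W-W$ satisfies

$$\mathsf P_{\mathcal I}(\widehat f-f)\in J\delta-\mathcal R,$$

where $\mathcal R$ has width at most $Ch^2\sqrt N$ and depends only on the anchors and signs. Choose an $\epsilon h$-net of $\mathcal R$ with at most $\exp(Ch^2N/\epsilon^2)$ points.

**Reduction to shifted grids.** Apply Lemma 7 with $\lambda=\Gamma'((1-h)^2)-\epsilon$, which we may assume positive. The radius-$h\sqrt N$ ball in $\ker\Lambda$ has an $\epsilon h\sqrt N$-net of size $e^{o(N)}$.

Given a legal $\delta$, take the net point $g$ nearest to its remainder and the net point $y'$ nearest to $(I-\Lambda)\delta$. Put $y=\Lambda u_g+y'$. Then (14) gives

$$\sqrt L\ge\sqrt\lambda\,\bigl(|\delta-y|/\sqrt N-\epsilon h\bigr)-\epsilon h. \tag{17}$$

For a fixed $y$, the quantity $|\delta-y|^2$ is at least the sum of the squared distances from $w_{ji}+y_{ji}$ to their grids. Under uniform residues these terms are independent, lie in $[0,h^2/4]$ and have mean $h^2/12$. By Hoeffding's inequality, their sum falls below $(1/12-\epsilon)h^2N$ with probability at most $e^{-32\epsilon^2N}$.

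Multiply by the density bound and the number of possible $y$. The failure probability is at most

$$\exp\bigl(N\,[\,2h+Ch^2/\epsilon^2-32\epsilon^2+o(1)\,]\bigr),$$

which tends to zero when $h$ is small enough. Then (17) yields

$$\sqrt{L_*}\ge h\bigl[\sqrt\lambda\,(\sqrt{1/12-\epsilon}-\epsilon)-\epsilon\bigr].$$

Let $h\to0$, then $\epsilon\to0$, and finally enlarge $\mathcal I$ so that $\Gamma'(1)\to G_k$. Only degrees above $k$ were used, so polynomial corrections of degree at most $k$ affect neither lower bound. □

## A3 ARBITRARY CODES

We use the Gaussian rate–distortion bound (Cover and Thomas, 2006, Chapter 10). If $u\sim N(0,\tau^2I_N)$, every estimate $\widehat u$ satisfies

$$\mathbb E|u-\widehat u|^2\ge N\tau^2\,4^{-I(u;\widehat u)/N}. \tag{18}$$

We may assume $G_k>0$, and work along a sequence of codes with expected loss at most $G_k4^{-R}$. A Lipschitz function that is not affine is not a polynomial. So we can fix $\ell>12k$ with $\sigma_\ell\ne0$.

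**The message locates the neurons.** Put $v_j=w_j/|w_j|$ and $T=m^{-1/2}\sum_ja_jv_j^{\otimes\ell}$. Then $\mathbb E\|T\|^2=1$ and $\mathbb E\|\mathsf P_\ell f-\sigma_\ell T\|^2\to0$. Draw a second teacher, denoted by primes, independently from the posterior given $M$. The posterior mean is the best estimate of $T$, so

$$1-\mathbb E\langle T,T'\rangle=\mathbb E\|T-\mathbb E[T\mid M]\|^2\le G_k4^{-R}/\sigma_\ell^2+o(1). \tag{19}$$

Outside an event of negligible probability, distinct $v'_j$ have inner products at most $d^{-1/3}$ in absolute value. For every unit $v$, Gershgorin's theorem then gives $\sum_{j\in A}(v^\top v'_j)^2\le1+d^{-1/12}$ whenever $|A|\le d^{1/4}$. At most $2d^{1/6}$ indices can thus have $|v^\top v_j'|>d^{-1/12}$. Consequently

$$\sum_j|v^\top v_j'|^\ell\le(1+d^{-1/12})\max_j|v^\top v_j'|+md^{-\ell/12}=\max_j|v^\top v_j'|+o(1).$$

Apply this with $v=v_1,\dots,v_m$ in (19). Let $\widetilde w_j$ be the vector of the form $\pm\sqrt d\,v'_{j'}$ nearest to $w_j$. For large $d$ we obtain

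$$\mathbb E|W-\widetilde W|^2\le C_04^{-R}N,\qquad C_0=3G_k/\sigma_\ell^2 .$$

Given $W'$, the matrix $\widetilde W$ is specified by $m\log_2(2m)=o(N)$ bits.

**Little information remains at fine scales.** Let $Q=W+\eta\,\Xi$, where $\Xi$ is an independent standard Gaussian matrix and $\eta=2^{-3R/4}$. Given $M$, the matrices $W'$ and $Q$ are independent. Applying (18) to $Q$ gives

$$I(Q;M)\ge I(Q;\widetilde W)-o(N)\ge\frac N2\log_2\frac{1+\eta^2}{\eta^2+C_04^{-R}}-o(N).$$

Use the anchors $z=Q/(1+\eta^2)$. Then $u=W-z$ is independent of $(Q,a)$, and its entries have variance $\tau^2=\eta^2/(1+\eta^2)$. The chain rule gives $I(u;M,Q,a)\le RN-I(Q;M)$. By (18), every estimate of $u$ from $(M,Q,a)$ satisfies

$$\frac{\mathbb E|u-\widehat u|^2}N\ge4^{-R}\,\frac{\eta^2}{\eta^2+C_04^{-R}}-o(1). \tag{20}$$

Fix $\mathcal I$. Apply Lemma 7 with $\lambda=\Gamma'(1-2\eta^2)-\epsilon>0$ and $g=\mathsf P_{\mathcal I}\widehat f-\Psi$. Take $\widehat u=\Lambda u_g$ when the lemma applies with corank $o(N)$, and $\widehat u=0$ otherwise. The kernel of $\Lambda$ and the exceptional event contribute $o(N)$ to the squared error, because $u$ is independent of $(Q,a)$. Equations (14), (15) and (20) give

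$$\liminf_d\sqrt{\mathbb EL}\ge\sqrt\lambda\;2^{-R}\frac{\eta}{\sqrt{\eta^2+C_04^{-R}}}-C_\Gamma\eta^2 .$$

Here $\eta^2\ll2^{-R}\ll\eta$. Let $R\to\infty$, then $\epsilon\to0$, and enlarge $\mathcal I$. This proves the lower bound.

**The rate of rounding.** On the standard grid, each integer $\widehat w_{ji}/h$ has second moment at most $(1+h)^2/h^2$. Adding independent uniform noise and using Gaussian maximum entropy bounds its entropy by $\frac12\log_2(2\pi e/h^2)+O(h)$. The signs need $o(N)$ bits. Rate $R$ therefore permits $h^2=(2\pi e+o(1))4^{-R}$. Substituting this into (4) completes Theorem 5. □

## A4 THE PROXY BARRIER

On the dithered grid, the offsets $o_{ji}$ are uniform on $[-h/2,h/2]$ and independent of $(a,W)$. For a first-order rule, $(W,\delta)$ is therefore independent of $a$. The error of neuron $j$ is

$$a_j[F(w_j+a_j\delta_j)-F(w_j)]=\tfrac12[F(w_j+\delta_j)-F(w_j-\delta_j)]+a_jE_j,$$

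where $E_j=\frac12[F(w_j+\delta_j)+F(w_j-\delta_j)]-F(w_j)$. Averaging over the signs gives

$$\mathbb EL\ge\frac1m\sum_j\mathbb E\|E_j\|^2. \tag{21}$$

Write $w_j^\top X/\sqrt d=sZ$ and $\delta_j^\top X/\sqrt d=\alpha Z+\tau Z'$, with $Z,Z'$ independent standard Gaussians and $\tau\ge0$. Legality gives $\alpha^2+\tau^2\le h^2$.

For a fixed vector $y$, Hoeffding's inequality shows that all legal $\delta_j$ satisfy $|\delta_j-y|\ge h\sqrt d/4$, outside probability $e^{-cd}$. The multiples of $w_j$ of length at most $h\sqrt d$ are covered to accuracy $h\sqrt d/20$ by 21 points. Hence $\tau\ge h/5$ and $s\in[1/2,2]$ with probability $1-o(1)$, uniformly in $j$.

For ReLU, $E_j=\frac12(|\alpha Z+\tau Z'|-s|Z|)_+$. This is at least $h/20$ when $|Z'|\ge1$ and $|Z|\le h/30$. Thus $\|E_j\|^2\ge ch^3$.

For general nonaffine $\sigma$, choose $\phi\in C_c^\infty(\mathbb R)$ with $\int\sigma\phi''\ne0$. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. The test function $\phi(sZ)(Z'^2-1)/\varphi_1(Z)$ has bounded norm. By Gaussian integration by parts in $Z'$, its pairing with $E_j$ is

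$$\frac{\tau^2}{2s}\sum_\pm\int(\sigma*\varphi_\tau)''\bigl((1\pm\alpha/s)x\bigr)\phi(x)\,dx=\frac{\tau^2}s\Bigl(\int\sigma\phi''+o(1)\Bigr)$$

as $h\to0$. This gives $\|E_j\|^2\ge c_\sigma h^4$ for $h\le h_0(\sigma)$.

For $h\ge h_0(\sigma)$, the parameters $(s,\alpha,\tau)$ range over a compact set with $s,\tau>0$. On it $\|E_j\|$ is continuous. It cannot vanish, since that would make $\sigma$ midpoint-affine and hence affine. Equation (21) now proves Theorem 3. □

## A5 MARGINAL CONSTRAINTS AND FIXED TEACHERS

### A5.1 Rounding one column at a time

The following is a simple form of iterated randomized rounding (Bansal, 2019), with a spectral choice of direction as in Larsen (2019).

**Lemma 8.** *Let $x_1,\dots,x_m$ lie in a Hilbert space, let $V$ be a subspace of dimension $D$, and suppose $\operatorname{dist}(x_j,V)^2\le\omega_j$ with $\omega_j>0$. For any $p\in[0,1]^m$ there are bits $B_j$ with means $p_j$ such that*

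$$\mathbb E\Bigl\|\sum_j(B_j-p_j)x_j\Bigr\|^2\le\frac12\sum_j\omega_j+\frac D2\max_j\|x_j\|^2 .$$

*Proof.* Let $x_j^\perp$ be the component orthogonal to $V$. Suppose the set $A$ of fractional coordinates has size above $2D$. The Gram matrix of the vectors $x_j^\perp/\sqrt{\omega_j}$, $j\in A$, has trace at most $|A|$. So more than half of its eigenvalues are at most two.

Cancelling the component in $V$ imposes only $D<|A|/2$ linear conditions. Some nonzero $y\in\mathbb R^A$ therefore has $\|\sum_jy_jx_j\|^2\le2\sum_j\omega_jy_j^2$. Take a mean-zero step along $y$ to the boundary of the cube, and repeat.

The steps are orthogonal martingale increments, and each coordinate has total variance at most $1/4$. They contribute at most $\frac12\sum_j\omega_j$. Rounding the last $2D$ or fewer coordinates independently gives the second term. □

*Proof of Theorem 6(i).* Round the columns $i=1,\dots,d$ in order. Give each bit its SR marginal conditionally on all earlier columns. Every neuron then has its complete product law.

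The $i$th increment of the Doob martingale of $\widehat f$ is $\sum_j(B_{ji}-p_{ji})x_{ji}$, where

$$x_{ji}=\frac{a_jh}{\sqrt{md}}\,X_i\;\mathbb E_v\mathbf 1\{v^\top X>0\}.$$

Here $v$ has the selected earlier coordinates, a uniform $i$th coordinate in its cell, and SR later coordinates. In particular $\|x_{ji}\|^2\le h^2/(md)$.

Let $V$ consist of $X_i$ times the polynomials of degree below $k$. Its dimension is $D=\binom{d+k-1}{k-1}$. Let $\chi$ be the step function minus its Hermite components below degree $k$, so that $\mathbb E\chi(Z)^2=G_k$. Decomposing $X_i$ along $v$ gives

$$\|X_i\,\chi(v^\top X/|v|)\|^2\le G_k+C_k\frac{v_i^2}{|v|^2}\le G_k+4C_k\frac{(|w_{ji}|+h)^2}{|w_j|^2}.$$

By Jensen's inequality we may take $\omega_{ji}$ to be $h^2/(md)$ times the last expression. Then $\sum_{j,i}\omega_{ji}\le h^2(G_k+10C_k/d)$. Apply Lemma 8 to each column and add the variances. □

### A5.2 The ReLU table

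The generating function in Section 5 shows that $\sigma_\ell^2\asymp\ell^{-5/2}$ for even $\ell\ge2$, and that $\sigma_\ell=0$ for odd $\ell\ge3$. Hence

$$G_k\asymp k^{-1/2},\qquad T_k(h)\asymp\min\{h^2k^{-1/2},k^{-3/2}\},\qquad h^3+T_k(h)\asymp h^3+h^2k^{-1/2}.$$

Theorems 1 and 3 give the last and third rows of Table 1. In the first row, the Lipschitz bound gives loss at most $h^2$, and degree one alone contributes at least $ch^2$.

For the SR base rule, $\rho=1$ and $s^2=1+\tau^2$ with $\tau^2\asymp h^2$. Homogeneity gives $b_\ell(s)=s^{1-\ell}\sigma_\ell$.

**Complete product laws.** All laws in $\Pi(P)$ have the same mean network. Two conditionally independent SR roundings of a row satisfy $\widehat w^\top\widehat w'/d\to1$. By (9), the expected squared bias therefore tends to

$$\sum_\ell\sigma_\ell^2(1-s^{1-\ell})^2\asymp\sum_{\ell\ge2\text{ even}}\ell^{-5/2}\min\{1,\ell h^2\}^2\asymp h^3,$$

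with or without the term $\ell=0$. Theorem 1 supplies the other lower term. Theorem 6(i) gives the upper bound for $h\le1/3$, since its norm condition holds outside an event of negligible probability. For larger $h$, independent SR already has loss at most $3h^3$.

**Scalar marginals.** Run the repair rule with the SR base rule and $\mathcal D=\{1\le\ell\le k:\sigma_\ell\ne0\}$. Given the teacher and grid, every $g_i$ has mean zero. For $|S|\ge2$ this holds because the drivers are centered. For $|S|=1$ it holds because $b_1(s)=\sigma_1$ makes $Y_S$ a sum of SR errors.

Subtract from $\widetilde g_i$ its conditional mean given the teacher and grid. The three properties listed in Appendix A1 remain true. The new tilt is centered, and it is independent of $t$ and of coordinate $i$'s mark. Every scalar marginal is therefore exactly SR. Finally,

$$e_\ell=\sigma_\ell^2(1+s^2-2s^{1-\ell})\le\sigma_\ell^2\min\{3,\ell\tau^2\}.$$

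Lemma 2 bounds the limiting constant-corrected loss by $3T_k(h)$, and Theorem 1 gives the matching lower bound. This completes Corollary 4. □
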